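\documentclass[UKenglish]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\NP}{\mbox{\sf NP}}
\newcommand{\CRMM}{\mbox{\sf CRMM}}
\newcommand{\CPM}{\mbox{\sf CPM}}
\newcommand{\rank}{\operatorname{rank}}

\title{A Short Proof of the Dichotomy for Classified Rank-Maximal Matchings and Popular Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider bipartite matching problems in which applicants rank posts, with ties allowed, and each vertex may impose upper quotas on subsets of its neighbors, called classes. Nasre, Nimbhorkar and Pulath showed that a rank-maximal matching obeying all quotas can be found in $O(|E|^2)$ time, where $E$ is the edge set, provided that the classes of each vertex form a laminar family. We give a short, self-contained proof of this theorem. Our algorithm augments a flow rank by rank and, after each rank, freezes the flow on some arcs. One counting identity across a cut both selects these arcs and proves the algorithm correct.

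We also give short proofs of the accompanying results. When applicants have quota one and posts have laminar classes, one can find a popular matching, or report that there is none, in $O(|A||E|)$ time, where $A$ is the set of applicants. Without laminarity, both problems are \NP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $G=(A\cup P,E)$ be a bipartite graph between {\em applicants} $A$ and {\em posts} $P$, without isolated vertices. Each applicant orders its neighbors by preference, and ties are permitted. The edge $(a,p)$ has {\em rank} $k$ if $p$ is among the $k$-th choices of $a$. We write $E_k$ for the set of edges of rank $k$, put $E_{\le k}=E_1\cup\dots\cup E_k$, and let $r\le |E|$ be the largest rank. Each vertex $u$ has a positive integer quota $q(u)$ and a {\em classification} $\mathcal C_u$, which is a family of sets of neighbors of $u$. Each {\em class} $C\in\mathcal C_u$ has a nonnegative integer quota $q(C)$.

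\begin{definition}
A set $M\subseteq E$ is a {\em feasible matching} if it joins each vertex $u$ to at most $q(u)$ neighbors in all, and to at most $q(C)$ members of each $C\in\mathcal C_u$.
\end{definition}

\begin{definition}
The {\em signature} of $M$ is $(|M\cap E_1|,\dots,|M\cap E_r|)$. A feasible matching is {\em rank-maximal} if no feasible matching has a lexicographically larger signature.
\end{definition}

Finding such a matching is the {\em classified rank-maximal matching} (\CRMM) problem. Our second notion of optimality concerns the {\em many-to-one} setting, in which applicants have quota one and only posts have classes. Here an applicant compares two matchings by the posts it receives, and regards being unmatched as the worst outcome.

\begin{definition}
A feasible matching $M$ is {\em popular} if, for every feasible matching $N$, at least as many applicants prefer $M$ to $N$ as prefer $N$ to $M$.
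\end{definition}

The {\em classified popular matching} (\CPM) problem asks for a popular matching, or for the answer that none exists.

Figure~\ref{fig:example} gives a small instance. The class $C$ prevents $a_1$ and $a_2$ from both receiving their first choice. Hence $\{(a_1,p_3),(a_2,p_1),(a_3,p_2)\}$, with signature $(2,1)$, is rank-maximal.

\begin{figure}[ht]
\[
\begin{array}{l@{\qquad\qquad}l}
a_1:\ p_1,\ p_3 & \mathcal C_{p_1}=\{C\},\quad C=\{a_1,a_2\}\\
a_2:\ p_1,\ p_2 & q(p_1)=2,\quad q(C)=1\\
a_3:\ p_2,\ p_1 & \text{all other quotas are } 1
\end{array}
\]
\caption{An instance with a single class. Each list begins with the first choice.}
\label{fig:example}
\end{figure}

A family of sets is {\em laminar} if any two of its members are nested or disjoint. Laminar classifications were studied for stable matchings by Huang~\cite{Huang10} and by Fleiner and Kamiyama~\cite{FK12}. Nasre, Nimbhorkar and Pulath~\cite{NNP} introduced \CRMM\ and \CPM, and showed that both are tractable for laminar classifications and hard in general.

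\subsection{Our Contribution}

The three theorems below are due to~\cite{NNP}. We contribute simpler proofs, above all of the first, which is the main theorem of that paper.

\begin{theorem}\label{thm:crmm}
If every vertex has a laminar classification, then \CRMM\ can be solved in $O(|E|^2)$ time. Ties, arbitrary quotas, and classes on both sides are allowed.
\end{theorem}

\begin{theorem}\label{thm:cpm}
In the many-to-one setting, if every post has a laminar classification, then \CPM\ can be solved in $O(|A||E|)$ time.
\end{theorem}

\begin{theorem}\label{thm:hard}
Without laminarity, it is \NP-hard to solve \CRMM, to decide whether a popular matching exists, and to find a feasible matching of maximum size. This holds in the many-to-one setting, with strict lists of length two, and with any two classes sharing at most one applicant.
\end{theorem}

\noindent{\bf Related work:}
Irving et al.~\cite{IKMMP06} compute rank-maximal matchings without classes by introducing the edges one rank at a time, augmenting, and pruning the graph. Paluch~\cite{Paluch13} extended this to vertex quotas. Another approach encodes the ranks by exponentially spaced weights~\cite{IKMMP06,BKYY}. Michail~\cite{Michail07} used it to simplify the algorithm of Irving et al.\ at no cost in running time. For laminar \CRMM, the direct reduction to min-cost flow has a larger time bound than Theorem~\ref{thm:crmm}, as noted in~\cite{NNP}. Kozen~\cite{Kozen09} gave a weight-free algorithm for flows that are lexicographically maximum under edge priorities.

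Laminar quotas are matroid constraints. Kamiyama~\cite{Kamiyama13} treated rank-maximal matroid intersection with two ranks, and Huang, Kakimura and Kamiyama~\cite{HKK19} solved the general case through their algorithm for weighted matroid intersection. Popular matchings were characterized by Abraham et al.~\cite{AIKM07}. Their result has been extended to quotas~\cite{MS06}, to matroid constraints~\cite{Kamiyama17}, and to matroid constraints with weighted voters~\cite{IKMT26}.

\medskip
\noindent{\bf Our technique:}
We keep the rank-by-rank scheme of~\cite{IKMMP06}. From~\cite{NNP} we take the flow network, without its auxiliary leaves, and the idea of removing the arcs of a minimum cut from further use. The analysis in~\cite{NNP} takes ten lemmas and a corollary. It splits the nodes into three sets, proves the split independent of the flow, and determines how it meets each tree of classes. It then shows separately that pruning loses no optimal solution and that later augmenting paths do not damage the signature.

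We replace this analysis by one identity (Lemma~\ref{lem:count}). Given a cut, it writes $|N\cap E_{\le k}|$ as a weighted sum of arc flows. The identity holds for {\em every} feasible matching $N$, including those that use ranks the algorithm has not reached. The current flow maximizes each unfrozen term separately, so a competitor is equally good exactly when it agrees on all arcs of nonzero weight. This equivalence covers both halves of the earlier analysis, and it requires no knowledge of how a cut or an augmenting path passes through the trees.

The underlying principle is complementary slackness, which Huang, Kavitha, Mehlhorn and Michail~\cite{HKMM13} applied to fair matchings and related problems, computing dual solutions by shortest paths. Here the weights are read off from one reachability search, and no duality theorem is needed.

\medskip
\noindent{\em Organization of the paper:}
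Section~\ref{sec:network} sets up the network and the identity, and Section~\ref{sec:algo} proves Theorem~\ref{thm:crmm}. Sections~\ref{sec:pop} and~\ref{sec:hard} prove Theorems~\ref{thm:cpm} and~\ref{thm:hard}.

\section{Laminar \CRMM}\label{sec:network}

\subsection{Construction of the flow network}

For each vertex $u$, add to $\mathcal C_u$ the {\em root class} $C_u^*$, consisting of all neighbors of $u$, with quota $q(u)$. Drop empty classes, and merge equal classes of the same vertex, keeping the smaller quota. From now on we view a class of $u$ as the set of edges joining $u$ to its members; classes of different vertices are always regarded as distinct. Thus $M$ is feasible if and only if $|M\cap C|\le q(C)$ for every class $C$. By laminarity, each non-root class of $u$ has a {\em parent}, the smallest class of $u$ that properly contains it.

The network $H$ has a source $s$, a sink $t$, and a node for each class. We declare $s$ the parent of the applicants' root classes, and $t$ the parent of the posts' root classes. There is one arc for each class and one for each edge.
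\begin{itemize}
\item The arc of a class $C$ has capacity $q(C)$ and rank $0$. It runs from the parent to $C$ if $C$ belongs to an applicant, and from $C$ to the parent if $C$ belongs to a post.
\item The arc of an edge $e=(a,p)$ has capacity $1$ and the rank of $e$. It runs from the smallest class of $a$ containing $e$ to the smallest class of $p$ containing $e$. We identify $e$ with this arc.
\end{itemize}

\subsection{Properties of the flow network}

For $M\subseteq E$, let $f_M$ be $1$ on $M$, $0$ on $E\setminus M$, and $|M\cap C|$ on the arc of each class $C$.

\begin{lemma}\label{lem:flow}
The map $M\mapsto f_M$ is a bijection from the feasible matchings to the integral $s$-$t$ flows in $H$. The value of $f_M$ is $|M|$.
\end{lemma}
\begin{proof}
A class $C$ is the disjoint union of its children and of the edges attached to the node $C$. Conservation at $C$ says that the flow on the arc of $C$ is the total flow on the arcs of these children and edges. Working upward from the smallest classes, we see that $f_M$ is the unique extension of the indicator function of $M$ that satisfies conservation. It obeys the capacities exactly when $M$ is feasible. Its value is $\sum_{a\in A}|M\cap C_a^*|=|M|$. \qed
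\end{proof}

A {\em cut} is a set $T$ of nodes with $t\in T$ and $s\notin T$. Given a cut $T$ and a rank $k\ge1$, define the {\em weight} of an arc $\alpha=(x,y)$ by
\[
w_{T,k}(\alpha)=[\,y\in T\,]-[\,x\in T\,]-[\,\rank(\alpha)>k\,],
\]
where a bracket is $1$ if the statement inside it holds and $0$ otherwise.

\begin{lemma}\label{lem:count}
Every feasible matching $N$ satisfies $|N\cap E_{\le k}|=\sum_{\alpha}w_{T,k}(\alpha)f_N(\alpha)$, where the sum is over all arcs of $H$.
\end{lemma}
\begin{proof}
The first two brackets contribute the net flow into $T$, which by conservation is the flow value $|N|$. The third subtracts the number of edges of $N$ of rank greater than $k$. \qed
\end{proof}

Let $H'$ be a set of arcs of $H$ and $M$ a feasible matching. For each $\alpha=(x,y)\in H'$, the {\em residual graph} $H'(M)$ contains $(x,y)$ if $f_M(\alpha)$ is below capacity, and contains $(y,x)$ if $f_M(\alpha)>0$. Pushing one unit along a simple $s$-$t$ path or a simple cycle of $H'(M)$ gives another integral flow in $H$, and hence another feasible matching. The arcs outside $H'$ keep the flow they had.

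\section{Algorithm for Laminar \CRMM}\label{sec:algo}

Algorithm~\ref{algo:crmm} maintains a feasible matching $M$ and a set $F$ of {\em frozen} arcs, whose flow never changes again. The set $T_k$ is a cut because the while loop ends only when $s$ cannot reach $t$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Build $H$. Set $M=\emptyset$ and $F=\emptyset$.
\FOR{$k=1$ to $r$}
\STATE Let $H_k$ be the set of arcs of rank at most $k$ that are not in $F$.
\WHILE{$H_k(M)$ has an $s$-$t$ path}
\STATE Push one unit along such a path and update $M$.
\ENDWHILE
\STATE Let $T_k$ be the set of nodes that can reach $t$ in $H_k(M)$.
\STATE Add to $F$ every arc $\alpha$ of $H$ with $w_{T_k,k}(\alpha)\ne0$.
\ENDFOR
\STATE Return $M$.
\end{algorithmic}
\caption{Laminar CRMM}
\label{algo:crmm}
\end{algorithm}

In Figure~\ref{fig:example}, suppose that the first iteration finds $\{(a_1,p_1),(a_3,p_2)\}$. Then $T_1=\{t,C_{p_1}^*,C_{p_3}^*\}$. The arcs of $C$ and $C_{p_2}^*$ have weight $1$, and the edge $(a_2,p_2)$ has weight $-1$, so these three arcs are frozen. This blocks the path $\langle s,C_{a_2}^*,C_{p_2}^*,C_{a_3}^*,C_{p_1}^*,t\rangle$, which would give signature $(1,2)$. The second iteration uses $\langle s,C_{a_2}^*,C,C_{a_1}^*,C_{p_3}^*,t\rangle$ and reaches $(2,1)$.

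\subsection{Rank-maximality of the output}

Call every feasible matching {\em $0$-optimal}. For $k\ge1$, call a $(k-1)$-optimal matching $N$ {\em $k$-optimal} if it maximizes $|N\cap E_{\le k}|$ among the $(k-1)$-optimal matchings. These matchings all have the same number of edges of rank below $k$, so this amounts to maximizing $|N\cap E_k|$. Hence $r$-optimal means rank-maximal.

Let $M_k$ and $F_k$ be the values of $M$ and $F$ after $k$ iterations.

\begin{lemma}\label{lem:main}
For $0\le k\le r$, a feasible matching $N$ is $k$-optimal if and only if $f_N=f_{M_k}$ on $F_k$.
\end{lemma}
\begin{proof}
The case $k=0$ holds because $F_0=\emptyset$. Let $k\ge1$, and write $M=M_k$ and $w=w_{T_k,k}$. Iteration $k$ does not change the flow on $F_{k-1}$. So, by induction, $N$ is $(k-1)$-optimal if and only if $f_N=f_M$ on $F_{k-1}$. In particular $M$ is $(k-1)$-optimal. For any $(k-1)$-optimal $N$, Lemma~\ref{lem:count} gives
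\[
|N\cap E_{\le k}|-|M\cap E_{\le k}|=\sum_{\alpha\notin F_{k-1}}w(\alpha)\bigl(f_N(\alpha)-f_M(\alpha)\bigr).
\]
No term of this sum is positive:
\begin{itemize}
\item If $w(\alpha)>0$, then $\alpha$ belongs to $H_k$ and enters $T_k$. Its tail cannot reach $t$ in $H_k(M)$, so $f_M$ saturates $\alpha$.
\item If $w(\alpha)<0$, then either $\alpha$ has rank greater than $k$, or it belongs to $H_k$ and leaves $T_k$. In the first case it has never been used, and in the second its head cannot reach $t$ in $H_k(M)$. In both cases $f_M(\alpha)=0$.
\end{itemize}
Hence $M$ is $k$-optimal, and $N$ is $k$-optimal exactly when every term vanishes. This says that $f_N=f_M$ also on the arcs of nonzero weight, which together with $F_{k-1}$ make up $F_k$. \qed
\end{proof}

Taking $k=r$ and $N=M_r$ shows that the output is rank-maximal.

\medskip
\noindent{\bf Running time:}
By laminarity, a vertex of degree $d$ has at most $2d-1$ classes. Scan them in order of decreasing size, recording for each edge the last class seen to contain it. This finds all parents and all ends of edge arcs in $O(d^2)$ time per vertex. Thus $H$ has $O(|E|)$ nodes and arcs and is built in $O(|E|^2)$ time. Each augmentation takes $O(|E|)$ time and increases $|M|$ by one, so there are at most $|E|$ augmentations over the whole run. The remaining work takes $O(|E|)$ time in each of the $r\le|E|$ iterations. The total is $O(|E|^2)$, which proves Theorem~\ref{thm:crmm}.

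\section{Classified Popular Matchings}\label{sec:pop}

We now work in the many-to-one setting with laminar classifications, and write $a$ for the node $C_a^*$. An edge in a class of quota zero is never used. After deleting such edges and any resulting isolated vertices, and renumbering the ranks, we may assume that all quotas are positive and that every applicant has a rank-$1$ edge.

As in~\cite{AIKM07}, append to the list of each applicant $a$ a private {\em last resort} post $\ell_a$ of quota one, which stands for being unmatched. It then suffices to consider {\em complete} matchings, meaning feasible matchings $M$ that give each applicant $a$ an edge $M(a)$. Algorithm~\ref{algo:cpm} reduces the problem to \CRMM\ with two ranks.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Run the first iteration of Algorithm~\ref{algo:crmm} to obtain $M_1$ and $T_1$.
\STATE For each applicant $a$, let $S_a$ consist of its most preferred edges among those whose head lies in $T_1$.
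\STATE Form $G'$ by keeping $E_1$, giving rank $2$ to the edges of $\bigl(\bigcup_a S_a\bigr)\setminus E_1$, and deleting all other edges.
\STATE Run Algorithm~\ref{algo:crmm} on $G'$. If its output is complete, return it. Otherwise report that there is no popular matching.
\end{algorithmic}
\caption{Laminar CPM}
\label{algo:cpm}
\end{algorithm}

\subsection{Characterization and correctness}

Fix a complete matching $M$. Let $K=M\cap E_1$, let $B$ be the set of applicants not covered by $K$, and let $T$ be the set of nodes that can reach $t$ in $H_1(K)$. An edge at $a$ is {\em improving} if $a$ strictly prefers it to $M(a)$. Only applicants in $B$ have improving edges. In $H_1(K)$, every arc out of $s$ leads to $B$, and every arc out of $B$ is an improving edge.

The second half of the next proof uses the standard device of encoding votes as edge weights; see, for example,~\cite{KMN11}.

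\begin{lemma}\label{lem:improving}
$M$ is popular if and only if no improving edge has its head in $T$. In that case $M$ is $1$-optimal.
\end{lemma}
\begin{proof}
Suppose that no improving edge has its head in $T$. By the observation above, $s\notin T$. Let $N$ be any feasible matching, and let $N'$ consist of its rank-$1$ edges and its improving edges. The flow $f_{N'}$ enters $T$ only through arcs of $H_1$. The flow $f_K$ saturates all arcs of $H_1$ entering $T$ and uses no arc leaving $T$. Hence $|N'|\le|K|$, and in particular $M$ is $1$-optimal. An applicant who prefers $N$ is covered by $N'$ but not by $K$, while an applicant covered by $K$ but not by $N'$ prefers $M$. As $|N'|\le|K|$, the matching $M$ is popular.

Conversely, let $M$ be popular. In $H(M)$, give each edge $(a,p)\notin M$ the {\em gain} $1$, $0$ or $-1$ according as $a$ ranks it above, level with, or below $M(a)$. All other arcs have gain $0$. Pushing a unit around a simple cycle produces a complete matching whose margin of votes over $M$ is the gain of the cycle. So no cycle, and hence no closed walk, has positive gain. We use two kinds of walks in $H(M)$.
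\begin{enumerate}
\item[(i)] From $t$, or from any class of a post that contains $M(a)$, we can reach $a$ with gain $0$. Follow the unit of flow through $M(a)$ backwards.
\item[(ii)] From any $b\in B$ we can reach $t$ with gain at least $0$. Take a rank-$1$ edge, gaining $1$, and follow class arcs towards $t$. If a full class stops us, it contains some edge $M(c)$, because quotas are positive. Go to $c$ by (i), and then to $t$ through the unused post $\ell_c$, losing $1$.
\end{enumerate}
Suppose that some improving edge has its head in $T$. Choose such an edge $e=(a,p)$ and a path $\rho$ in $H_1(K)$ from its head to $t$ so that $\rho$ is as short as possible. Then $\rho$ contains no improving edge, so it avoids $B$ and $s$. Each arc of $\rho$ is therefore an arc of $H(M)$ of gain $0$, unless it is the forward arc of a class of a post that is full in $M$ but not in $K$.

Walk from $t$ to $a$ by (i), take $e$, and follow $\rho$. If an exceptional arc stops us, its class contains $M(b)$ for some $b\in B$, and we continue to $t$ by (i) and (ii). In either case we obtain a closed walk of gain at least $1$, a contradiction. \qed
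\end{proof}

We can now recover the characterization of~\cite{NNP}, which extends that of~\cite{AIKM07}.

\begin{lemma}\label{lem:char}
$M$ is popular if and only if it is $1$-optimal and $M(a)\in S_a$ for every $a\in B$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:improving} we may assume that $M$, and hence $K$, is $1$-optimal. By Lemma~\ref{lem:main}, $f_K=f_{M_1}$ on all arcs of $H_1$ that enter or leave $T_1$. So no arc of $H_1(K)$ enters $T_1$, and $T\subseteq T_1$. The first iteration could also have ended with $K$, by adding its edges one at a time. Exchanging the roles of $K$ and $M_1$ therefore gives $T=T_1$.

An edge of rank greater than $1$ with its head outside $T_1$ has negative weight $w_{T_1,1}$, so it is frozen with flow $0$. By Lemma~\ref{lem:main}, $M$ contains no such edge. Thus, for $a\in B$, the head of $M(a)$ lies in $T$. It follows that $M(a)\in S_a$ exactly when no improving edge at $a$ has its head in $T$. Now apply Lemma~\ref{lem:improving}. \qed
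\end{proof}

By Lemma~\ref{lem:char}, the popular matchings are the complete matchings of $G'$ with $|M_1|$ edges of rank $1$. A rank-maximal matching of $G'$ has $|M_1|$ edges of rank $1$ and is as large as possible subject to this. It is therefore popular if it is complete, and otherwise there is no popular matching.

\medskip
\noindent{\bf Running time:}
Each applicant has only its root class, and each post has degree at most $|A|$, so the networks are built in $O(|A||E|)$ time. There are at most three iterations and $2|A|$ augmentations in all, each costing $O(|E|)$. This proves Theorem~\ref{thm:cpm}.

\section{Hardness for Non-laminar Classifications}\label{sec:hard}

Given a graph $\Gamma$ with $n$ vertices and an integer $1\le k\le n$, it is \NP-hard to decide whether $\Gamma$ has an independent set of size $k$~\cite{Karp72}. We may assume $n\ge2k$, since adding $k$ vertices adjacent to all others does not change the answer. Sankar, Louis, Nasre and Nimbhorkar~\cite{SLNN21} proved hardness of the maximum-size problem by turning the edges of $\Gamma$ into classes of a single post. We add a second post, so that one instance serves for all three problems.

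\medskip
\noindent{\bf Applicants and preferences:}
The applicants are the vertices of $\Gamma$. There are two posts, and every applicant ranks $p_1$ first and $p_2$ second.

\noindent{\bf Quotas and classifications:}
The post $p_1$ has quota $n-k$ and no classes. The post $p_2$ has quota $n$ and, for each edge $uv$ of $\Gamma$, a class $\{u,v\}$ of quota $1$.

\medskip
This instance meets the restrictions of Theorem~\ref{thm:hard}, which therefore follows from the next lemma.

\begin{lemma}
The following are equivalent:
(a) $\Gamma$ has an independent set of size $k$;
(b) the rank-maximal signature is $(n-k,k)$;
(c) some feasible matching has size $n$;
(d) a popular matching exists.
\end{lemma}
\begin{proof}
Given (a), match the independent set to $p_2$ and everyone else to $p_1$. This matching $M$ has signature $(n-k,k)$, which is the best possible, so (b) and (c) hold. An applicant can improve on $M$ only by moving to $p_1$. As $p_1$ is full, at least as many applicants must leave it, and they are worse off. So (d) holds.

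Each of (b) and (c) requires at least $k$ applicants at $p_2$. These form an independent set, giving (a).

Finally, let $M$ be popular. It fills $p_1$, since otherwise an applicant could move there at no one's expense. Let $Z$ be the set of the other $k$ applicants, and suppose that some $z\in Z$ is unmatched. Make $z$ the only partner of $p_2$, and move the rest of $Z$ to $p_1$ in place of $k-1\le n-k$ of its partners, who become unmatched. The new matching is feasible and wins by $k$ votes to $k-1$, a contradiction. Hence all of $Z$ is matched to $p_2$, and (a) follows. \qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AIKM07}
D.~J. Abraham, R.~W. Irving, T.~Kavitha, and K.~Mehlhorn.
Popular matchings.
{\em SIAM J. Comput.} 37(4), 2007.

\bibitem{BKYY}
K.~B\'erczi, T.~Kir\'aly, Y.~Yamaguchi, and Y.~Yokoi.
Approximation by lexicographically maximal solutions in matching and matroid intersection problems.
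arXiv:2107.09897, 2021.

\bibitem{FK12}
T.~Fleiner and N.~Kamiyama.
A matroid approach to stable matchings with lower quotas.
In {\em Proc. SODA}, 2012.

\bibitem{Huang10}
C.-C. Huang.
Classified stable matching.
In {\em Proc. SODA}, 2010. arXiv:0907.1779.

\bibitem{HKK19}
C.-C. Huang, N.~Kakimura, and N.~Kamiyama.
Exact and approximation algorithms for weighted matroid intersection.
{\em Math. Program.} 177:85--112, 2019.

\bibitem{HKMM13}
C.-C. Huang, T.~Kavitha, K.~Mehlhorn, and D.~Michail.
Fair matchings and related problems.
In {\em Proc. FSTTCS}, LIPIcs 24, pages 339--350, 2013.

\bibitem{IKMMP06}
R.~W. Irving, T.~Kavitha, K.~Mehlhorn, D.~Michail, and K.~E. Paluch.
Rank-maximal matchings.
{\em ACM Trans. Algorithms} 2(4):602--610, 2006.

\bibitem{IKMT26}
Y.~Iwamasa, Y.~Kobayashi, R.~Mahara, and K.~Takazawa.
A matroid generalization of weighted popular matching: characterization and algorithm.
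arXiv:2610.17744, 2026.

\bibitem{Kamiyama13}
N.~Kamiyama.
Matroid intersection with priority constraints.
{\em J. Oper. Res. Soc. Japan} 56(1):15--25, 2013.

\bibitem{Kamiyama17}
N.~Kamiyama.
Popular matchings with ties and matroid constraints.
{\em SIAM J. Discrete Math.} 31(3), 2017.

\bibitem{Karp72}
R.~M. Karp.
Reducibility among combinatorial problems.
In {\em Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{KMN11}
T.~Kavitha, J.~Mestre, and M.~Nasre.
Popular mixed matchings.
{\em Theoret. Comput. Sci.} 412(24), 2011.

\bibitem{Kozen09}
D.~Kozen.
Lexicographic flow.
Manuscript, Cornell University, 2009.

\bibitem{MS06}
D.~F. Manlove and C.~T.~S. Sng.
Popular matchings in the capacitated house allocation problem.
In {\em Proc. ESA}, 2006.

\bibitem{Michail07}
D.~Michail.
Reducing rank-maximal to maximum weight matching.
{\em Theoret. Comput. Sci.} 389:125--132, 2007.

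\bibitem{NNP}
M.~Nasre, P.~Nimbhorkar, and N.~Pulath.
Dichotomy results for classified rank-maximal matchings and popular matchings.
arXiv:1805.02851, 2018.

\bibitem{Paluch13}
K.~E. Paluch.
Capacitated rank-maximal matchings.
In {\em Proc. CIAC}, 2013.

\bibitem{SLNN21}
G.~S. Sankar, A.~Louis, M.~Nasre, and P.~Nimbhorkar.
Matchings with group fairness constraints: online and offline algorithms.
arXiv:2105.09522, 2021.

\end{thebibliography}

\end{document}
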